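\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\e}{{\rm e}}
\newcommand{\A}{\mathbf A}
\newcommand{\va}{\mathbf a}
\newcommand{\vh}{\mathbf h}
\newcommand{\vu}{\mathbf u}
\newcommand{\vx}{\mathbf x}
\newcommand{\vy}{\mathbf y}
\newcommand{\vz}{\mathbf z}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title{Sparse Matrices Outperform Gaussian Matrices\\ in Uniform Sparse Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Donoho and Tanner showed that about $2\e\,s\log(N/s)$ Gaussian measurements allow $\ell_1$-minimization to recover every $s$-sparse vector in $\RR^N$. We prove that this is not the fundamental limit, and that it is surpassed by one of the cheapest designs in use. We determine the sharp threshold of uniform recovery for random sign matrices with $O(\log(N/s))$ non-zero entries per column. If a row meets $\lambda$ out of $s$ given columns on average, where $\lambda$ is a large constant, the threshold is
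\[
n\sim\Big(2\e-\frac{(\e-1)(3-\e)}{12\e\,\lambda^2}+O(\lambda^{-3})\Big)\,s\log\frac Ns .
\]
Gaussian matrices fail at every constant below $2\e$, so they are not asymptotically optimal. In geometric terms, there are $s$-neighborly centrally symmetric polytopes in $\RR^n$ whose number of vertices exceeds what Gaussian projections of the cross-polytope can attain by a factor exponential in $n/s$. The recovery proof rests on an exponential bound for sums of top order statistics and does not use the restricted isometry property.
\end{abstract}

\section{Introduction}
Let $\A\in\RR^{n\times N}$ with $n<N$. The standard way to estimate a sparse vector $\vx$ from $\A\vx$ is $\ell_1$-minimization:
\[
\hat\vx\in\operatorname{arg\,min}\{\|\vz\|_1:\A\vz=\A\vx\}.
\]
We say that $\A$ \emph{recovers all $s$-sparse vectors} if $\vx$ is the unique minimizer whenever it has at most $s$ non-zero entries. The least $n$ for which such a matrix exists has order $s\log(\e N/s)$ for $s\ge2$ \cite{LN,FPRU}.

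Li, Xu and Gu \cite{LXG} approached this fundamental limit by a direct probabilistic argument. They bounded the Restricted Isometry Property (RIP) constants of Gaussian matrices from below through sums of top order statistics. However, RIP is only sufficient for recovery, and Gaussian matrices are only one possible design. For recovery itself, the benchmark in the range $1\ll s\ll N$ is the law $n\sim2\e\,s\log(N/s)$ of Donoho and Tanner \cite{DT} for Gaussian matrices. To our knowledge, no matrices were known to do better. Sparse matrices, which are much cheaper to store and apply, were known to work only with far larger constants.

In this paper we find the exact threshold for a standard ensemble of sparse matrices and show that it lies strictly below $2\e\,s\log(N/s)$. Two conclusions follow. First, sparsity of the measurement matrix costs no additional measurements. Second, Gaussian matrices do not attain the fundamental limit of $\ell_1$-minimization, even to leading order. The margin is numerically small, and its sign is decided by the inequality $\e<3$.

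\subsection{Notations}
The columns of $\A$ are $\va_1,\ldots,\va_N$. A subscript $T\subset[N]$ denotes restriction to the columns or entries in $T$. We write $\|\vx\|_{(m)}$ for the sum of the $m$ largest values of $|x_i|$, and $\sigma_s(\vx)_1=\|\vx\|_1-\|\vx\|_{(s)}$. A Gaussian matrix has i.i.d.\ $N(0,1)$ entries. Logarithms are natural, and $L=\log(N/s)$. The letters $c,C$ denote positive absolute constants that may change from line to line. In particular, they do not depend on $\lambda$. An event holds w.h.p.\ if its probability tends to one.

\subsection{Organization}
Section~\ref{sec:main} states the results, and Section~\ref{sec:related} relates them to earlier work. Section~\ref{sec:success} proves recovery and Section~\ref{sec:failure} proves failure. Sections~\ref{sec:disc} and~\ref{sec:concl} discuss the results and conclude. The appendices contain the expansion of the threshold and the standard tools that we use.

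\section{Main Results}\label{sec:main}
\begin{defi}
A \emph{sparse sign matrix} has $n=db$ rows, divided into $d$ blocks of $b$ rows. Each column has exactly one non-zero entry in each block. Its position in the block is uniform, its value is uniform on $\{\pm1\}$, and all these choices are independent.
\end{defi}

We work in the asymptotic regime
\begin{equation}\label{eq:regime}
s\to\infty,\qquad N/s\to\infty,\qquad sL/n\to\alpha\in(0,\infty).
\end{equation}
A larger $\alpha$ means fewer measurements. For sparse sign matrices we also assume $s/b\to\lambda$, so that a column has $d\sim\lambda L/\alpha$ non-zero entries.

The threshold is given by a three-parameter optimization. Let $Y_\nu$ be the difference of two independent Poisson variables of mean $\nu/2$, and put
\begin{align*}
I_\mu(y)&=\sup_{u\in\RR}\{uy-\mu(\cosh u-1)\}=y\arsinh(y/\mu)-\sqrt{\mu^2+y^2}+\mu,\\
\phi(\mu)&=\mu-\lambda-\lambda\log(\mu/\lambda),\\
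\Psi(\beta,\mu,\nu)&=\log\EE\,\e^{-\beta I_\mu(Y_\nu)}+\beta\phi(\mu)+\phi(\nu).
\end{align*}
Define
\begin{equation}\label{eq:alpha}
\alpha_\lambda=\max\Big\{-\frac{\Psi(\beta,\mu,\nu)}{1+\beta}:\ 1\le\beta\le2,\ \ \mu,\nu\in[\lambda\e^{-1/\lambda},\lambda\e^{1/\lambda}]\Big\}.
\end{equation}

\begin{thm}\label{thm:main}
There is an absolute constant $\lambda_0$ with the following property. Fix $\lambda\ge\lambda_0$, and let $\A$ be a sparse sign matrix in the regime \eqref{eq:regime} with $s/b\to\lambda$.
\begin{enumerate}
\item[(a)] If $\alpha<\alpha_\lambda$, then w.h.p.\ $\A$ recovers all $s$-sparse vectors. Moreover, w.h.p.\ $\|\hat\vx-\vx\|_1\le K_0\,\sigma_s(\vx)_1$ for all $\vx\in\RR^N$, where $K_0$ depends only on $\alpha$ and $\lambda$.
\item[(b)] If $\alpha>\alpha_\lambda$ and $N\ge s\log^2s$, then w.h.p.\ some $s$-sparse vector is not recovered.
\end{enumerate}
\end{thm}

The next proposition locates the threshold. It is proved in Section~\ref{app:exp}.

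\begin{prop}\label{prop:exp}
As $\lambda\to\infty$,
\[
\alpha_\lambda=\frac1{2\e}+\frac{(\e-1)(3-\e)}{48\e^3\lambda^2}+O(\lambda^{-3}).
\]
For large $\lambda$, every maximizer in \eqref{eq:alpha} is an interior point and has $\beta=\e-1+O(1/\lambda)$.
\end{prop}

The Donoho--Tanner law is a sufficient condition for uniform recovery. To compare the two ensembles we need its converse, which follows from the method used for Theorem~\ref{thm:main}(b).

\begin{prop}\label{prop:gauss}
In the regime \eqref{eq:regime} with $\alpha>1/(2\e)$, a Gaussian matrix w.h.p.\ fails to recover some $s$-sparse vector.
\end{prop}

\begin{cor}[Gaussian measurements are not optimal]\label{cor}
There are an absolute constant $c_0>0$ and integers $n=n(N,s)\sim(2\e-c_0)s\log(N/s)$ such that the following holds as $\min(s,N/s)\to\infty$. An $n\times N$ sparse sign matrix with $O(\log(N/s))$ non-zero entries per column recovers all $s$-sparse vectors with probability tending to one. For an $n\times N$ Gaussian matrix this probability tends to zero.
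\end{cor}
\begin{proof}
By Proposition~\ref{prop:exp} we can fix $\lambda\ge\lambda_0$ and $\alpha$ with $1/(2\e)<\alpha<\alpha_\lambda$. Take $b=\lceil s/\lambda\rceil$ and $d=\lceil\lambda L/\alpha\rceil$, and apply Theorem~\ref{thm:main}(a) and Proposition~\ref{prop:gauss}.
\end{proof}

\begin{rem}
A matrix recovers all $s$-sparse vectors exactly when $\operatorname{conv}\{\pm\va_i\}$ has $2N$ vertices and is $s$-neighborly, meaning that any $s$ vertices without an antipodal pair span a face \cite{Don}. When $s\to\infty$ and $n/s\to\infty$, sparse sign matrices give such polytopes with $s\exp((\alpha_\lambda-o(1))n/s)$ vertices. Gaussian matrices give at most $s\exp((1/(2\e)+o(1))n/s)$.
\end{rem}

\section{Related Works}\label{sec:related}
\subsection{Minimal Number of Measurements}
Linial and Novik \cite{LN} determined the largest neighborliness of centrally symmetric polytopes up to constant factors, and \cite{FPRU} connects this bound with Gelfand widths. The survey \cite{Nov} asks for the exact values. The explicit constructions of \cite{BLN} do well for $s=2$, but their exponent decays exponentially in $s$.

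For Gaussian matrices, Donoho and Tanner \cite{DT} obtained the constant $2\e$ for uniform recovery and the constant $2$ for recovery of one fixed vector. The phase transition for a fixed vector is universal over broad classes of matrices with independent entries \cite{BLM,OT}. Those results concern proportional dimensions and do not address uniform recovery, which is governed by events of probability $\e^{-\Theta(n)}$.

\subsection{Sparse Measurement Matrices}
Our ensemble is the CountSketch matrix \cite{CCF}, which is also the block construction of Kane and Nelson \cite{KN}. Berinde, Gilbert, Indyk, Karloff and Strauss \cite{BGIKS} proved that expander graphs give uniform recovery with $O(sL)$ rows and $O(L)$ non-zero entries per column. They also observed nearly Gaussian performance in experiments. Bah and Tanner \cite{BT} quantified the expansion argument, and its guarantees are much weaker than the Gaussian ones. These works leave two questions open.
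\begin{itemize}
\item \emph{How many rows do sparse matrices really need for uniform recovery?}
\item \emph{Can any matrix do with fewer rows than a Gaussian matrix, to leading order?}
\end{itemize}
Theorem~\ref{thm:main} answers the first for $\lambda\ge\lambda_0$, and Corollary~\ref{cor} answers the second.

\subsection{Order Statistics and Random Polytopes}
As in \cite{LXG}, we condition on some columns and study the top order statistics of the correlations of the other columns with a vector built from the first ones. Describing a random polytope by a level set of a Cram\'er transform, here $I_\mu$, goes back to Dyer, F\"uredi and McDiarmid \cite{DFM}. Lemma~\ref{lem:typical}(i) is the expansion estimate of \cite{BGIKS}. Lemma~\ref{lem:plant} adapts the planting and resampling argument of Mossel, Niles-Weed, Sun and Zadik \cite{MNSZ}.

\section{Proof of Theorem~\ref{thm:main}(a)}\label{sec:success}
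Fix a large $\lambda$ and a maximizer $(\beta,\mu,\nu)$ in \eqref{eq:alpha}. Write
\[
F(y)=\e^{-\beta I_\mu(y)},\qquad Z_0=\EE F(Y_\nu),\qquad k_0=\lfloor b/100\rfloor,\qquad \Omega=400\sqrt\lambda .
\]
By Proposition~\ref{prop:exp}, $Z_0\to\e^{-1/2}$ as $\lambda\to\infty$. We may therefore assume $Z_0>1/2$, $\beta\le1.9$ and $\alpha<\alpha_\lambda<1/5$. In particular $d\ge5\lambda L$ eventually. In this section and the next, $o(\cdot)$ and $O(\cdot)$ refer to the limit \eqref{eq:regime} with $\lambda$ fixed. Note that $s$, $L$ and $d\log s$ are all $o(n)$.

We must exclude kernel vectors whose $s$ largest entries carry about half of the $\ell_1$ norm or more. We split such a vector into a head of at most $3s$ entries and a tail of small entries. Order statistics bound the probability that some tail cancels a given head, and we then take a union bound over heads.

\subsection{Sum of Top Order Statistics}
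For $\vu\in\RR^n$ let
\[
\Lambda(\vu)=\log\EE\,\e^{\langle\vu,\va_1\rangle}=\sum_{\text{blocks }B}\log\Big(\frac1b\sum_{j\in B}\cosh u_j\Big)\ge0 .
\]
\begin{lem}\label{lem:top}
Let $T\subset[N]$, and let $\vu$ be a function of $\A_T$. For $0\le m\le N-|T|$,
\[
\EE\big[\exp\|\A_{T^c}^{\rm T}\vu\|_{(m)}\,\big|\,\A_T\big]\le2^m\binom Nm\e^{m\Lambda(\vu)} .
\]
If $\vh\in\ker\A$, $\|\vh_{T^c}\|_\infty\le\omega$ and $\|\vh_{T^c}\|_1\le m\omega$, then $\langle\vu,\A\vh_T\rangle\le\omega\|\A_{T^c}^{\rm T}\vu\|_{(m)}$.
\end{lem}
\begin{proof}
The top-$m$ sum is the largest of at most $2^m\binom Nm$ signed sums of $m$ conditionally i.i.d.\ symmetric variables. Bounding the largest exponential by the sum of all of them gives the first claim. The second follows from $\A\vh_T=-\A\vh_{T^c}$ and $\|\mathbf v\|_{(m)}=\max\{\langle\mathbf v,\vz\rangle:\|\vz\|_\infty\le1,\|\vz\|_1\le m\}$.
\end{proof}

Applying $\log X\le(\mu/\lambda)X-1-\log(\mu/\lambda)$ in each block gives
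\begin{equation}\label{eq:Lambda}
\lambda b\,\Lambda(\vu)\le\sum_{j=1}^n\mu(\cosh u_j-1)+n\phi(\mu).
\end{equation}

\subsection{Typical Properties of the Matrix}
Let $\ell_j(T)$ be the number of non-zero entries in row $j$ of $\A_T$.

\begin{lem}\label{lem:typical}
There is $K=K(\alpha,\lambda)$ such that w.h.p.\ the following hold.
\begin{enumerate}
\item[(i)] $\|\A\vx\|_1\ge\frac34d\|\vx\|_1$ for every $k_0$-sparse $\vx$.
\item[(ii)] Every $\vh\in\ker\A$ has fewer than $k_0$ entries of magnitude above $150\sqrt\lambda\,\|\vh\|_1/s$.
\item[(iii)] $\sum_j\log(\ell_j(T)!)\le Kn$ whenever $|T|\le3s$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Expose the $dk$ non-zero entries of $k\le k_0$ given columns one at a time. Call an entry a collision if its row is already occupied. This has conditional probability at most $k/b$. So at least $dk/8$ collisions occur with probability at most $(8\e k/b)^{dk/8}$. Since $8\e k/b<1/4$,
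\[
\binom Nk\Big(\frac{8\e k}b\Big)^{dk/8}\le\Big(\frac{8\e^2N}{b}\,4^{1-d/8}\Big)^k .
\]
The base tends to zero because $d\ge5\lambda L$. Hence w.h.p.\ every set of $k\le k_0$ columns has at most $dk/8$ collisions. This number does not depend on the order of exposure. In particular, at least $3dk/4$ rows meet exactly one column of the set.

Now expose the support of $\vx$ in decreasing order of $|x_i|$, and let $c_i$ count the collisions of column $i$. The triangle inequality in each row gives $\|\A\vx\|_1\ge d\|\vx\|_1-2\sum_ic_i|x_i|$. Summation by parts gives $\sum_ic_i|x_i|\le d\|\vx\|_1/8$.

(ii) Fix $T$ of size $k_0$ and signs $(\sigma_i)_{i\in T}$. Put $u_j=\sigma_iA_{ji}$ if $i$ is the only column of $T$ meeting row $j$, and $u_j=0$ otherwise. Then $\Lambda(t\vu)\le dt^2/2$. Lemma~\ref{lem:top}, applied to $t\vu$ with $t=\sqrt{6L/d}$, gives
\[
\PP\big(\|\A_{T^c}^{\rm T}\vu\|_{(k_0)}\ge k_0\sqrt{6dL}\big)\le(2\e N/k_0)^{k_0}\e^{-3k_0L}.
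\]
There are at most $(2\e N/k_0)^{k_0}$ choices of $(T,\sigma)$, and $N/k_0=O(\e^L)$. So w.h.p.\ none of these events occurs.

Given $\vh\in\ker\A$, let $T$ index its $k_0$ largest entries, let $\sigma$ be their signs, and let $h_*$ be their least magnitude. Lemma~\ref{lem:top} with $\omega=\|\vh\|_1/k_0$ yields
\[
\tfrac34dk_0h_*\le\langle\vu,\A\vh_T\rangle\le\|\vh\|_1\sqrt{6dL}.
\]
The claim follows from $s/k_0\to100\lambda$ and $d\ge5\lambda L$.

(iii) It suffices to take $|T|=k=3s$. For one block $B$, the multinomial formula gives $\EE\prod_{j\in B}\ell_j(T)!=k!\,b^{-k}\binom{b+k-1}{k}\le(1+k/b)^k$. Thus $\EE\prod_{j\le n}\ell_j(T)!=\e^{O(n)}$. Since $\binom N{3s}=\e^{O(n)}$, Markov's inequality and a union bound finish the proof.
\end{proof}

\subsection{Flat Heads Are the Worst Case}
The comparison between heads is made on the Fourier side.

\begin{lem}\label{lem:F}
For large $\lambda$ and all parameters in the range of \eqref{eq:alpha}, we have $F(y)\le\e^{1-|y|/\sqrt\lambda}$. Moreover $F(y)=\EE\cos(y\xi)$ for a symmetric random variable $\xi$ with density at most $C\sqrt\lambda$ and with $\EE\xi^{2k}\le C\lambda^{-k}$ for $k=1,2,3$.
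\end{lem}
\begin{proof}
The first bound follows by taking $u=\pm\lambda^{-1/2}$ in the definition of $I_\mu$. Next,
\[
I_\mu''(y)=(\mu^2+y^2)^{-1/2}=\int_0^\infty(\pi t)^{-1/2}\e^{-t\mu^2}\e^{-ty^2}\,{\rm d}t
\]
is the Fourier transform of an even integrable function $f\ge0$. Hence $I_\mu(y)=\int(1-\cos y\theta)\theta^{-2}f(\theta)\,{\rm d}\theta$. By the L\'evy--Khintchine formula, $F$ is a characteristic function. The density is at most $\frac1{2\pi}\int F\le C\sqrt\lambda$. The moments are read off from
\begin{equation}\label{eq:taylor}
I_\mu(y)=\frac{y^2}{2\mu}-\frac{y^4}{24\mu^3}+\frac{y^6}{80\mu^5}+O\Big(\frac{y^8}{\mu^7}\Big).\qedhere
\end{equation}
\end{proof}

Let $Y$ be a compound Poisson variable with symmetric jumps $\pm\omega_i$ at rates $r_i$. Its characteristic function is $\e^{-\Phi}$, where $\Phi(\theta)=\sum_ir_i(1-\cos\omega_i\theta)$. Put $Z(\Phi)=\EE\,\e^{-\Phi(\xi)}$. Let $\EE_\Phi$ denote expectation after reweighting the law of $\xi$ by $\e^{-\Phi}/Z(\Phi)$, and put $g_\Phi(y)=\EE_\Phi(1-\cos y\xi)\ge0$. By Fubini's theorem,
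\begin{equation}\label{eq:shift}
\EE F(y+Y)=Z(\Phi)\,(1-g_\Phi(y)).
\end{equation}

\begin{lem}\label{lem:g}
Let $\lambda$ be large and $Z(\Phi)\ge1/2$. Write $g=g_\Phi$.
\begin{enumerate}
\item[(i)] We have $0\le g'(1)\le C/\lambda$, and $g(\omega)\ge g(1)+g'(1)(\omega-1)$ for $0\le\omega\le\Omega$.
\item[(ii)] If all $|\omega_i|\le\Omega$, then $1-g(y)\le\e^{-c|y|/\Omega}$ for $|y|\ge\Omega/4$.
\end{enumerate}
\end{lem}
\begin{proof}
Reweighting at most doubles the density and the moments. So under $\EE_\Phi$ the variable $\zeta=\sqrt\lambda\,\xi$ has density at most $C$, and $|\zeta|\le C_1$ with probability at least $3/4$. For every $t\ne0$ and $\varepsilon<1$, the set
\[
\{|\zeta|\le C_1:\operatorname{dist}(t\zeta,2\pi\mathbb Z)\le\varepsilon\min(|t|,1)\}
\]
has Lebesgue measure at most $C\varepsilon$. For a small absolute $\varepsilon$ its probability is at most $1/4$. Taking $t=y/\sqrt\lambda$, we obtain
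\begin{equation}\label{eq:glow}
g(y)\ge c\min(y^2/\lambda,1)\qquad(y\in\RR).
\end{equation}

(i) Letting $y\to0$ in \eqref{eq:glow} shows $\EE_\Phi\xi^2\ge c/\lambda$. Hence $g''(\omega)\ge\EE_\Phi\xi^2-\frac12\omega^2\EE_\Phi\xi^4\ge0$ on an interval $[0,c_1\sqrt\lambda]$, which contains $1$. Since $g(0)=g'(0)=0$ and $g''\le C/\lambda$, both $g(1)$ and $g'(1)$ lie in $[0,C/\lambda]$. Convexity proves the tangent inequality on this interval. On $[c_1\sqrt\lambda,\Omega]$ its left side is at least $c$ by \eqref{eq:glow}, while its right side is at most $C/\sqrt\lambda$.

(ii) By \eqref{eq:glow} and $t\e^{-t}\le1/\e$,
\[
c\sum_ir_i\omega_i^2/\Omega^2\le\sum_ir_ig(\omega_i)=\EE_\Phi\Phi(\xi)\le2/\e .
\]
Thus $\EE\,\e^{\pm Y/\Omega}=\exp\sum_ir_i(\cosh(\omega_i/\Omega)-1)\le C$. As $F(y)\le\e^{1-|y|/\Omega}$, identity \eqref{eq:shift} gives $1-g(y)\le C\e^{-|y|/\Omega}$. For $|y|\ge\Omega/4$ we also have $1-g(y)\le1-c$ by \eqref{eq:glow}. These two bounds imply the claim.
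\end{proof}

Fix $\eta\in(0,1/100)$. A \emph{head} is a triple $(S,T,\vx)$ with $S\subset T\subset[N]$, $|S|=s$ and $|T|\le3s$, where $\vx$ is supported in $T$, has entries in $\eta\mathbb Z$, and satisfies
\[
\|\vx_S\|_1\ge s,\qquad\|\vx\|_1\le3s,\qquad\|\vx_{T\setminus S}\|_\infty\le2 .
\]
Its heavy set is $H=\{i:|x_i|>\Omega\}\subset S$. Let $\mathcal E$ be the event $\|\A\vx_H\|_1\ge\frac34d\|\vx_H\|_1$.

\begin{lem}\label{lem:flat}
Uniformly over heads,
\[
\EE\Big[\mathbf 1_{\mathcal E}\prod_{j=1}^nF((\A\vx)_j)\Big]\le Z_0^n\,\e^{n\phi(\nu)+o(n)} .
\]
\end{lem}
\begin{proof}
Condition on $\A_H$, assume that $\mathcal E$ holds, and put $\vy=\A\vx_H$ and $\delta=\|\vx_H\|_1/s$.

\emph{Poissonization.} Sort $T\setminus H$ into classes according to $|x_i|$ and membership in $S$. The number of classes is bounded in terms of $\lambda$ and $\eta$. In each block, replace the $k$ signed positions contributed by a class by a Poisson number of independent ones, with mean $\theta k$. Take $\theta=\nu b/s$ for the classes in $S$ and $\theta=1$ for the others.

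The original model is recovered by conditioning every Poisson number to equal its $k$. By Stirling's formula, each such event has probability at least $(\e\sqrt k)^{-1}\e^{-k(\theta-1-\log\theta)}$. So their intersection has probability at least $\e^{-n\phi(\nu)-o(n)}$. In the Poisson model the rows are independent. Row $j$ has the law of $y_j+Y$, where $Y$ corresponds to
\[
\Phi_1(\theta)=\frac\nu s\sum_{i\in S\setminus H}(1-\cos x_i\theta)+\frac1b\sum_{i\in T\setminus S}(1-\cos x_i\theta).
\]
It therefore suffices to prove
\begin{equation}\label{eq:goal}
\prod_j\EE F(y_j+Y)\le Z_0^n .
\end{equation}
If $Z(\Phi_1)\le Z_0$, this follows from \eqref{eq:shift}. So assume $Z(\Phi_1)>Z_0>1/2$.

\emph{Light entries.} Let $\Phi_0(\theta)=\nu(1-\cos\theta)$, so that $Z(\Phi_0)=Z_0$. Let $\Phi_t=(1-t)\Phi_0+t\Phi_1$. For $i\in S$ put $\omega_i=|x_i|\mathbf 1_{\{i\notin H\}}$. Then $\sum_{i\in S}(\omega_i-1)\ge-\delta s$. Whenever $Z(\Phi_t)\ge1/2$, Lemma~\ref{lem:g}(i) gives
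\[
\frac{\rm d}{{\rm d}t}\log Z(\Phi_t)\le-\frac\nu s\sum_{i\in S}\big(g_{\Phi_t}(\omega_i)-g_{\Phi_t}(1)\big)\le\nu g_{\Phi_t}'(1)\,\delta\le C\delta .
\]
Integrating from the last time at which $Z(\Phi_t)=Z_0$, we get $Z(\Phi_1)\le Z_0\e^{C\delta}$.

\emph{Heavy entries.} At most $d|H|$ entries of $\vy$ are non-zero. Those of magnitude below $\Omega/4$ contribute at most $d|H|\Omega/4\le ds\delta/4$ to $\|\vy\|_1$. On $\mathcal E$ the others contribute at least $ds\delta/2$. By \eqref{eq:shift} and Lemma~\ref{lem:g}(ii), the left side of \eqref{eq:goal} is at most
\[
Z_0^n\exp\big(C\delta n-c\,ds\delta/\Omega\big).
\]
Since $ds/\Omega\sim n\sqrt\lambda/400$, this proves \eqref{eq:goal} for large $\lambda$.
\end{proof}

\subsection{The Union Bound}
Assume the conclusions of Lemma~\ref{lem:typical}. Suppose that some $\vh\in\ker\A$, whose $s$ largest entries are indexed by $S$, satisfies
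\begin{equation}\label{eq:bad}
\|\vh_S\|_1=s,\qquad\|\vh_{S^c}\|_1\le(1+\eta)s .
\end{equation}
Put
\[
T=S\cup\{i:|h_i|>1/\beta\},\qquad m=\lceil\beta(1+\eta)s\rceil+s-|T| .
\]
Then $|T|\le3s$, $m\ge0$, $\|\vh_{T^c}\|_\infty\le1/\beta$ and $\|\vh_{T^c}\|_1\le m/\beta$. Round the entries of $\vh_T$ away from zero to $\eta\mathbb Z$ and call the result $\vx$. Then $(S,T,\vx)$ is a head. By Lemma~\ref{lem:typical}(ii) its heavy set has fewer than $k_0$ elements, so $\mathcal E$ holds by part (i).

Set $u_j=\arsinh((\A\vx)_j/\mu)$, the maximizer in the definition of $I_\mu((\A\vx)_j)$. Since $\e^{|u_j|}\le1+2|(\A\vx)_j|/\mu$, the sum of $\e^{|u_j|}$ over any block is at most $b+6s/\mu\le8b$. In particular $\Lambda(\vu)\le d\log8$. The inequality $\ell|u|\le\log(\ell!)+\e^{|u|}$ and Lemma~\ref{lem:typical}(iii) bound the rounding error:
\[
|\langle\vu,\A(\vh_T-\vx)\rangle|\le\eta\sum_j\ell_j(T)|u_j|\le(K+8)\eta n .
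\]
By the second part of Lemma~\ref{l
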